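\documentclass[twoside,11pt]{article}
\usepackage{jmlr2e}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}_+}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\sgn}{\operatorname{sgn}}
\ShortHeadings{The Price of a Knowledge Region}{}
\firstpageno{1}

\begin{document}
\title{The Price of a Knowledge Region:\\ Matching Bounds on the Utility of the Knowledge-based SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
The knowledge-based SVM of Chen and Gao charges a relative cost $\beta$ for false negatives inside a region supplied by an expert. For a Gaussian kernel of fixed width and an optimal classifier in $H^s([0,1]^n)$, they bound its loss of utility by $O((\log m)^{-s})$. We determine the worst-case loss jointly in the sample size $m$, the trade-off parameter $C$ and the cost $\beta$. Writing $C=k^k$, it has exact order
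\[
\beta^{1-2s/n}k^{-2s}+\sqrt{\beta k^n/m}
\]
whenever this quantity is below a small multiple of $1/\log(e\beta)$. For $C\le m$ the optimal rate is therefore $(\log\log m/\log m)^{2s}$. For $\beta>1$ and unrestricted $C$ it is $m^{-2s/(n+4s)}$, which is polynomially slower than the minimax rate. A logarithmic lower bound holds even for a single distribution whose labels are independent of the inputs, with a half-space as the expert's region.
\end{abstract}

\section{Introduction}

In diagnosis and similar tasks, an expert can often mark a set of inputs on which a missed positive is especially harmful. \citet{CG} turned such a region into a utility function and a weighted support vector machine (SVM), extending the class-weighted SVM of \citet{LLW}. Their consistency result requires $C\to\infty$ and $C/m\to0$. For a Gaussian kernel of fixed width, a bounded input density and an optimal classifier in $H^s$, their Corollary 27 states that the loss of utility, or \emph{regret}, is $O((\log m)^{-s})$. This follows the analysis of the ordinary SVM by \citet{WZ}. Their bounds on the sample error and on the regularization error are both at least linear in the cost.

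Other work suggests that more is possible. \citet{SS} obtained polynomial rates by letting the kernel width shrink. For a fixed width, \citet{Belkin} showed that the capacity of a kernel ball is polylogarithmic in its radius. \citet{DL} obtained polynomial rates for least squares with a fixed width, and \citet{LR} obtained minimax rates with exponentially weak regularization, under conditions on the eigenfunctions. \citet{APS} bounded the error of balanced classification in terms of the size of the rare class.

These are upper bounds, and they do not say where the improvement must stop. Slow approximation by kernel balls \citep{SZ} does not answer this either. Utility depends only on signs, and the signs of the functions in any Gaussian kernel ball form a class of infinite VC dimension \citep{Belkin}. A lower bound has to use the optimization problem itself.

We prove such lower bounds, together with upper bounds that match them. To our knowledge, the resulting formula is new even for the ordinary SVM. The cost enters the regularization error with the exponent $1-2s/n$, which comes from a fractional isoperimetric inequality. It enters the sample error with the exponent $1/2$, and this part of the regret occurs even when the optimal classifier is constant.

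Section 2 recalls the model and relates it to polynomials. Section 3 states and proves the main theorem. Section 4 gives the half-space example and a comparison with another classifier, and Section 5 concludes.

\section{Background}

We first fix the model and the class of distributions. We then show how $C$ acts as a polynomial degree.

\subsection{Notations and Preliminaries}

Let $X=[0,1]^n$, and let $\HK$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$. We write $|E|$ for Lebesgue measure, $\Pi_N$ for the real polynomials of degree at most $N$, and $\pi$ for truncation to $[-1,1]$. Level sets and the norm $\|\cdot\|_\infty$ are taken in $X$. The sample $\z=(x_i,y_i)_{i=1}^m$ is drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$ with marginal $\rho_X$, and $\eta(x)=\Pr(y=1\mid x)$.

The expert supplies a measurable region $\cA$ and costs $c^-\ge c^+>0$ and $\hat c\ge1$. Put $\beta=\hat c\,c^-/c^+$. Let $w=\beta$ on $\cA$ and $w=c^-/c^+$ elsewhere, so that $1\le w\le\beta$. Define the signed weight $\xi(x,1)=w(x)$, $\xi(x,-1)=-1$, and write $\xi_i=\xi(x_i,y_i)$.

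\begin{definition}
Let $h=w\eta-(1-\eta)$ and $S=\{h\ge0\}$. The utility $\mathcal U$ of \citet{CG} is maximized by $f_q=2\cdot\one_S-1$, and the \textbf{regret} of a function $f$ is
\[
\Delta(f)=\mathcal U(f_q)-\mathcal U(\sgn f)=\int_{\{\sgn f\ne f_q\}}|h|\,d\rho_X .
\]
\end{definition}

Let $\cE(f)$ and $\cE_\z(f)$ be the mean and the sample mean of the loss $|\xi|(1-yf(x))_+$.\footnote{The loss displayed in Theorem 9 of \citet{CG} gives negative labels the weight $c^-/c^+$. The proof of that theorem, and the utility, use the weight $1$, as we do. The two versions agree when $c^-=c^+$.} The \textbf{knowledge-based SVM} and its regularization error are
\[
f_\z=\arg\min_{f\in\HK}\Big\{\cE_\z(f)+\frac{\|f\|_K^2}{2C}\Big\},\qquad
\cD(C)=\inf_{f\in\HK}\Big\{\cE(f)-\cE(f_q)+\frac{\|f\|_K^2}{2C}\Big\}.
\]
The definitions give
\begin{equation}\label{basic}
\Delta(f)\le\int|h|\,|\pi f-f_q|\,d\rho_X=\cE(\pi f)-\cE(f_q),\qquad
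\E\,\cE_\z(f_\z)-\cE(f_q)\le\cD(C).
\end{equation}
The solution is characterized by the optimality conditions
\begin{equation}\label{kkt}
f_\z=\frac Cm\sum_i\alpha_i\xi_iK_{x_i},\qquad \alpha_i\in[0,1],\qquad
\alpha_i=\begin{cases}1&\text{if }y_if_\z(x_i)<1,\\0&\text{if }y_if_\z(x_i)>1.\end{cases}
\end{equation}

A $\pm1$-valued function in $H^{1/2}(X)$ is constant, so we fix $0<s<1/2$. Put $\theta=2s/n$ and
\[
\Per(S;R)=\int_{R\cap S}\int_{R\setminus S}|x-x'|^{-n-2s}\,dx'\,dx .
\]
The squared $H^s(X)$ seminorm of $f_q$ is $8\Per(S;X)$.

\begin{definition}
Fix $B>0$ and $C_0\ge1$. Let $\mathcal P$ consist of all $\rho$ with $d\rho_X/dx\le C_0$ and $\Per(S;X)\le B$. The \textbf{worst-case regret} is $\Delta^*(m,C)=\sup_{\rho\in\mathcal P}\E\,\Delta(f_\z)$.
\end{definition}

We assume that $\cA$ contains a closed cube $Q_0\subset(0,1)^n$. The letters $a$ and $c$ denote large and small positive constants, which may change from line to line. They, and the constants implied by $\asymp$, depend only on $n,s,\sigma,B,C_0$ and $Q_0$. In particular they do not depend on $m$, $C$ or the costs. By scaling and subadditivity,
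\begin{equation}\label{cubes}
\Per(S;X)\le aJv^{1-\theta}\quad\text{if $S$ is a union of $J$ cubes of volume $v$.}
\end{equation}

\subsection{The Effective Degree}

Define $k\ge1$ by $k^k=\max\{C,1\}$, so that $k\sim\log C/\log\log C$. We say that $k$ is \emph{large} if it exceeds a suitable constant. With $\psi(x)=e^{-|x|^2/\sigma^2}$, the norm of $\HK$ is given by \citep{SHS}
\begin{equation}\label{norm}
\Big\|\psi\sum_{\nu\in\mathbb N^n} b_\nu x^\nu\Big\|_K^2=\sum_\nu b_\nu^2\,\nu!\,(\sigma^2/2)^{|\nu|}.
\end{equation}
The function $\psi/\min_X\psi$ has no loss on positive labels. Comparing $f_\z$ with it gives
\begin{equation}\label{apriori}
\cE_\z(f_\z)+\|f_\z\|_K^2/(2C)\le a\qquad(C\ge1).
\end{equation}

\begin{lemma}\label{degree}
\begin{enumerate}
\item[(i)] $\|\psi q\|_K\le J^{aJ}\|q\|_\infty$ for $q\in\Pi_J$ and $J\ge2$.
\item[(ii)] For large $k$, the Taylor polynomial $p_\z$ of $f_\z$ of degree $N=\lceil2k\rceil$ satisfies $\|f_\z-p_\z\|_\infty\le e^{-k}$.
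\item[(iii)] For large $k$ there is an even integer $M\asymp k$ with the following property. Call $F:\R^n\to\R$ \textbf{admissible} if $|F|\le e^M$ and its Fourier transform is supported in the ball of radius $2nM$. Then for every admissible $F$ there is $g\in\HK$ with $\|g-F\|_\infty\le e^{-M}$ and $\|g\|_K\le C^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The coefficients of $q$ are at most $a^J\|q\|_\infty$. Apply \eqref{norm}.

(ii) By \eqref{norm} and the Cauchy--Schwarz inequality, $|f_\z(u)|\le\|f_\z\|_Ke^{2|u|^2/\sigma^2}$ on $\mathbb C^n$. For $x\in X$, apply Cauchy's estimate to $t\mapsto f_\z(tx)$ on $|t|=\sqrt N$. By \eqref{apriori}, the remainder is at most $ak^{k/2}e^{aN}N^{-N/2}\le e^{-k}$.

(iii) By the Paley--Wiener theorem, $F$ is entire and $|F(u)|\le e^{M+2nM|u|}$. Hence $|(F/\psi)(tx)|\le e^{aM}$ for $x\in X$ and complex $|t|\le2$. So a Taylor polynomial $q$ of degree at most $aM$ is within $e^{-M}$ of $F/\psi$ on $X$. By (i), $g=\psi q$ has norm at most $M^{aM}$. This is at most $k^{k/4}$ when $M/k$ is a small enough constant.
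\end{proof}

Define the measures $d\mu^+=w\eta\,d\rho_X$ and $d\mu^-=(1-\eta)\,d\rho_X$. Part (iii) gives
\begin{equation}\label{DC}
\cD(C)\le\cE(F)-\cE(f_q)+(2+\mu^+(X))e^{-ck}\qquad\text{for admissible }F.
\end{equation}
To build admissible functions we use
\[
\varphi(t)=\frac{t-\sin t}{t^3}=\frac12\int_0^1(1-u)^2\cos(ut)\,du\asymp(1+|t|)^{-2}.
\]
Let $\Phi$ and $\Theta$ be the probability densities on $\R^n$ proportional to $\varphi(|x|)^n$ and $\varphi(|x|)^{2n}$. They are entire of exponential type at most $2n$. Thus $\Phi_M=M^n\Phi(M\,\cdot)$ and $\Theta_M=M^n\Theta(M\,\cdot)$ are admissible for large $k$.

\section{Sharp Error Analysis of the Knowledge-based SVM}

We state the main theorem and prove its upper bound. We then collect three tools, prove the lower bound, and read off the learning rates.

\subsection{The Main Result}

Put
\[
\tau=\beta^{1-2s/n}k^{-2s},\qquad \gamma=\sqrt{\beta k^n/m}.
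\]

\begin{theorem}\label{main}
There are constants $a,c>0$ and $\gamma_0\in(0,1)$ such that the following holds for all $m\ge1$, all $C>0$ and all costs.
\begin{enumerate}
\item[(i)] If $\tau+\gamma\le1$, then $\Delta^*(m,C)\le a(\tau+\gamma+\gamma^2\log\beta)$.
\item[(ii)] If $\gamma\le\gamma_0$, then $\Delta^*(m,C)\ge c\min\{1,\tau+\gamma\}$.
\item[(iii)] If $\gamma>\gamma_0$, then $\Delta^*(m,C)\ge c(1-1/\beta)$.
\end{enumerate}
In particular, $\Delta^*(m,C)\asymp\tau+\gamma$ whenever $\tau+\gamma\le\gamma_0/\log(e\beta)$. The lower bounds already hold over distributions with uniform marginal.
\end{theorem}

\subsection{The Upper Bound}

Missing a part of $S$ costs up to $\beta$ per unit volume, while enlarging $S$ costs at most $1$. We therefore round $S$ outwards on a grid and approximate the result from above, in the spirit of the Beurling--Selberg majorants \citep{Vaaler}.

Partition $X$ into $M^n$ equal cubic cells, each of volume $v=M^{-n}$. Let $S'$ be the union of the cells $Q$ with $|S\cap Q|\ge v/(2\beta)$. Let $\Gamma$ be the set of closed faces that separate a cell in $S'$ from a cell outside $S'$.

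\begin{lemma}\label{round}
If $\Per(S;X)\le B$, then for every $M\ge1$,
\[
\beta|S\setminus S'|+|S'\setminus S|+M^{-n}\#\Gamma\le a\beta^{1-\theta}M^{-2s}.
\]
\end{lemma}

\begin{proof}
Let $R$ be a cell or the union of two cells sharing a face. Let $E$ be the smaller of $R\cap S$ and $R\setminus S$, and put $e_R=|E|$. Around each $x\in E$, some ball of radius at most $ae_R^{1/n}$ meets $R$ in measure $2e_R$, and so meets $R\setminus E$ in measure at least $e_R$. This gives the standard isoperimetric inequality \citep[cf.][]{DPV}
\[
e_R^{1-\theta}\le a\Per(S;R).
\]
Consider the following three kinds of quantities $t$:
\begin{itemize}
\item $t=\beta|R\cap S|$, where $R$ is a cell outside $S'$;
\item $t=|R\setminus S|$, where $R$ is a cell in $S'$;
\item $t=v$, where $R$ is the pair of cells at a face in $\Gamma$.
\end{itemize}
In each case $t\le v$ and $t\le2\beta e_R$. Hence
\[
t\le v^\theta(2\beta e_R)^{1-\theta}\le a\beta^{1-\theta}M^{-2s}\Per(S;R).
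\]
Now sum, using $\sum_R\Per(S;R)\le(2n+1)B$.
\end{proof}

\begin{lemma}\label{major}
For large $k$, $M$ as in Lemma \ref{degree}, and $d\rho_X/dx\le C_0$,
\[
\cD(C)\le a\big(\beta|S\setminus S'|+|S'\setminus S|+M^{-n}\#\Gamma+\beta e^{-ck}\big).
\]
\end{lemma}

\begin{proof}
Let $\tilde S\subset\R^n$ be the preimage of $S'$ under the nearest-point projection onto $X$, and let $x_e$ be the center of the face $e$. Suppose $x\in X$ is at distance $t$ from the faces in $\Gamma$. The projection is $1$-Lipschitz, so $\one_{\tilde S}$ is constant on the open ball of radius $t$ around $x$. Therefore
\[
|\one_{\tilde S}*\Theta_M-\one_{S'}|(x)\le a(1+Mt)^{-3n}\le a_1\sum_{e\in\Gamma}\Phi(M(x-x_e))
\]
for a constant $a_1$. It follows that
\[
F_0=\one_{\tilde S}*\Theta_M+a_1\sum_{e\in\Gamma}\Phi(M(\cdot-x_e))
\]
satisfies $F_0\ge\one_{S'}$ on $X$ and $\int_X(F_0-\one_{S'})\le aM^{-n}\#\Gamma$. The function $F=2F_0-1$ is admissible. Its conditional excess loss at each point is at most
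\[
2\beta\one_{S\setminus S'}+2\cdot\one_{S'\setminus S}+2(F_0-\one_{S'}).
\]
Integrate and use \eqref{DC}.
\end{proof}

For the sample error, let $\mathcal G$ be the class of sets $\{p>0\}$ with $p\in\Pi_N$. Its VC dimension is at most $ak^n$. Put $d=k^n/m$, and write $\rho u$ and $\rho_\z u$ for the mean and the sample mean of $u$. For every fixed bounded function $u$ and every fixed event $\Omega$,
\begin{align}
\E\sup_{G\in\mathcal G}|(\rho-\rho_\z)(u\one_G)|&\le a\sqrt{d\,\rho u^2},\label{vc1}\\
\E\sup_{G\in\mathcal G}(\rho-2\rho_\z)\big(\one_\Omega(1-\one_G)\big)&\le a\,d\log(e/d)\qquad(d\le1).\label{vc2}
\end{align}
The first is the uniform entropy bound \citep[Theorems 2.6.4 and 2.14.1]{VW}. The second follows from the relative deviation inequality \citep[Theorem 5.1]{BBL}.

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(i).}
Since $\tau\le1$, we have $\beta\le k^a$. If $k$ is bounded, the claim follows from $\Delta\le\beta$ and $\tau\ge k^{-2s}$. So let $k$ be large. Then $\beta e^{-ck}\le\tau$, and Lemmas \ref{round} and \ref{major} give $\cD(C)\le a\tau$.

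For $G\in\mathcal G$ put $\lambda_G=\xi(\one_S-\one_G)$, so that $\rho\lambda_G=\int_{S\triangle G}|h|\,d\rho_X$. Let $\Omega=\{y=1,\ w\eta\ge4\}$. Where $w\eta\ge4$ we have $h\ge\frac34w\eta$, and hence
\[
\lambda_G\one_\Omega=w\one_\Omega(1-\one_G),\qquad \rho(\lambda_G\one_\Omega)\le\tfrac43\rho\lambda_G.
\]
Apply \eqref{vc2} separately for the two values of $w$. This gives, for all $G$,
\[
(\rho-\rho_\z)(\lambda_G\one_\Omega)\le\tfrac23\rho\lambda_G+\zeta_1,\qquad
\E\zeta_1\le a\beta d\log(e/d)\le a(\gamma+\gamma^2\log\beta).
\]
Also $\rho(\xi^2\one_{\Omega^c})\le1+4\beta$. So \eqref{vc1} gives $(\rho-\rho_\z)(\lambda_G\one_{\Omega^c})\le\zeta_2$ for all $G$, with $\E\zeta_2\le a\gamma$. Adding the two bounds,
\[
\rho\lambda_G\le3\rho_\z\lambda_G+3(\zeta_1+\zeta_2).
\]
The loss of $\pi p_\z$ minus that of $f_q$ equals $\int_{-1}^1\lambda_{\{p_\z>t\}}\,dt$. We integrate over $t$ and replace $p_\z$ by $f_\z$, to get
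\[
\cE(\pi f_\z)-\cE(f_q)\le3\big(\cE_\z(f_\z)-\cE_\z(f_q)\big)+6(\zeta_1+\zeta_2)+4\beta e^{-k}.
\]
Take expectations and use \eqref{basic}. \hfill$\blacksquare$

\subsection{Tools for the Lower Bound}

The first lemma shows that $f_\z$ is bounded on most of $X$. Let $\mu_\z^\pm=\frac1m\sum_{y_i=\pm1}|\xi_i|\delta_{x_i}$, and put
\begin{gather*}
\zeta=\sum_\pm\sup_\chi\Big|\int\chi(f_\z)\,d(\mu_\z^\pm-\mu^\pm)\Big|,\\
\omega=\cE_\z(f_\z)-\cE_\z(\pi f_\z)=\frac1m\sum_i|\xi_i|\,(-1-y_if_\z(x_i))_+ .
\end{gather*}
Here $\chi$ ranges over the monotone $1$-Lipschitz maps $\R\to[-1,1]$. By \eqref{apriori}, $0\le\omega\le a$.

\begin{lemma}\label{dev}
For large $k$,
\[
\E\zeta\le a(1+\mu^+(X))(\gamma+e^{-k}),\qquad
\E\big[\cE(\pi f_\z)-\cE(f_q)+\omega\big]\le\cD(C)+\E\zeta .
\]
If $\mu^+$ and $\mu^-$ have densities at least $1/3$ outside a set $S_0$, then for $T\ge1$,
\begin{equation}\label{tail}
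|\{|f_\z|>T+2\}|\le|S_0|+3(\zeta+\omega/T).
\end{equation}
\end{lemma}

\begin{proof}
We have $\chi(p_\z)=-1+\int_{-1}^1\one\{\chi(p_\z)>t\}\,dt$, and these level sets belong to $\mathcal G$. The first claim follows from Lemma \ref{degree}(ii) and \eqref{vc1}, since $\rho\xi^2\le1+\beta\mu^+(X)$. The second follows from \eqref{basic} and $\E[\cE(\pi f_\z)-\cE_\z(\pi f_\z)]\le\E\zeta$. For the third, use $\chi(t)=\min\{1,(t-T-1)_+\}$ with $\mu^-$ and its reflection with $\mu^+$. The two empirical integrals sum to at most $\omega/T$.
\end{proof}

The next lemma is a pointwise Remez inequality, of the kind proved by \citet{Erdelyi}. We include a short proof.

\begin{lemma}\label{remez}
Let $q$ be a univariate polynomial of degree at most $J$. If $|q|\le1$ on $[-1,1]$ outside a set of measure $\ell\le1/2$, then $|q(0)|\le e^{2J\ell}$.
\end{lemma}

\begin{proof}
Write $q(x)q(-x)=\tilde q(x^2)$ and $G=\{x\in[0,1]:|\tilde q(x^2)|\le1\}$. Then $|G|\ge1-\ell$, and we may assume $0\notin G$. Let $0<t_0<\dots<t_J$ be such that the $t_j^2$ are the extremal points of the Chebyshev polynomial of degree $J$ on $[\ell^2,1]$. Choose $u_j\in G$ with $|G\cap[u_j,1]|=1-t_j$. For $i<j$ we have $u_j\le t_j$ and $u_j-u_i\ge t_j-t_i$, so $u_i/u_j\le t_i/t_j$. Lagrange interpolation gives
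\[
q(0)^2\le\sum_j\prod_{i\ne j}\Big|1-\frac{u_j^2}{u_i^2}\Big|^{-1}
\le\sum_j\prod_{i\ne j}\Big|1-\frac{t_j^2}{t_i^2}\Big|^{-1}
=T_J\Big(\frac{1+\ell^2}{1-\ell^2}\Big)\le\Big(\frac{1+\ell}{1-\ell}\Big)^J,
\]
where $T_J$ is the usual Chebyshev polynomial. The last expression is at most $e^{4J\ell}$.
\end{proof}

The third lemma is a polynomial version of the bounded doubling principle of \citet{DF}.

\begin{lemma}\label{doubling}
For $L\ge1$ and $\varepsilon>0$ there is $A=A(n,L,\varepsilon)\ge1$ with the following property. For every $J\ge1$, every $p\in\Pi_J$, and all $u\in X$ outside a set of measure $\varepsilon$,
\[
\sup_{|x-u|\le L/J}|\nabla p(x)|\le AJ|p(u)|.
\]
\end{lemma}

\begin{proof}
Let $P\ne0$ be a real univariate polynomial of degree at most $2J$, with roots $r_j$. Outside a set of $t\in\R$ of measure $a/\lambda$,
\[
|P'(t)|\le\lambda J|P(t)|,\qquad \sum_j|t-r_j|^{-2}\le\lambda^2J^2 .
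\]
The first inequality is the classical weak-type bound for logarithmic derivatives \citep[Section 7.2]{BE}. For the second, delete the intervals of radius $1/(\lambda J)$ around the points $\operatorname{Re}r_j$, integrate, and use Markov's inequality. Since $|1+b|^2\le\exp(2\operatorname{Re}b+|b|^2)$ for $b\in\mathbb C$, at the remaining $t$ we have
\begin{equation}\label{shift}
|P(t+t')|\le e^{\lambda L+\lambda^2L^2/2}|P(t)|\qquad\text{for real }|t'|\le L/J.
\end{equation}

Given $q\in\Pi_J$, average $q^2$ over shifts in $[-L/J,L/J]$, one coordinate at a time. Each partial average is a nonnegative polynomial of degree at most $2J$. By \eqref{shift} and Fubini's theorem, the mean of $q^2$ over $u+[-L/J,L/J]^n$ is at most $A'q(u)^2$ for $u\in X$ outside a set of measure $a/\lambda$. Here $A'=A'(n,L,\lambda)$. In the same way $|\partial_jq(u)|\le\lambda J|q(u)|$ outside such a set.

Apply both facts to all derivatives $q=\partial^\nu p$ with $|\nu|\le n+1$. Outside a set of measure $a/\lambda$, the root mean square of $\partial^\nu p$ over the cube is at most $\sqrt{A'}(\lambda J)^{|\nu|}|p(u)|$. Take $\lambda=a/\varepsilon$, and apply the Sobolev embedding $H^n\subset L^\infty$ to $\nabla p$ on the rescaled cube.
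\end{proof}

\subsection{The Lower Bound}

In this subsection $\rho_X$ is always uniform. The first proposition shows that the SVM overlooks a fine dust of costly positives.

\begin{proposition}\label{bias}
Put $\bar\tau=\min\{1,\tau\}$. There is a constant $c_1>0$ such that $\Delta^*(m,C)\ge c\bar\tau$ whenever $k$ is large and $\gamma\le c_1\bar\tau$.
\end{proposition}

\begin{proof}
We choose, in this order, a large $L$, a small $\varepsilon$, a small $c_1$ and the threshold for $k$. The constants $a$ below do not depend on these choices.

\emph{(1) The distribution.} Let $Q\subset Q_0$ be the concentric cube of volume $v=\varepsilon\bar\tau$ and side $r$. Since $\bar\tau\ge k^{-2s}$, for large $k$ we have
\[
kr\ge\varepsilon^{1/n}k^{1-\theta}\ge1+\log(1/v).
\]
Divide $Q$ into $\lceil Lkr\rceil^n$ equal cells. In each cell place a cube of relative volume $10^{-3}/\beta$, and let $S$ be the union of these cubes. Set $\eta=1$ on $S$ and $\eta=1/(2w+1)$ elsewhere. On $S$ we have $h=\beta$. Outside $S$ we have $h\le-1/3$, and both $\mu^\pm$ have density at least $1/3$. Also $\mu^+(X)\le1$. By \eqref{cubes},
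\[
\Per(S;X)\le a(Lkr)^{2s}(v/\beta)^{1-\theta}=aL^{2s}v/\tau\le aL^{2s}\varepsilon\le B .
\]

\emph{(2) The solution is mostly negative.} The constant $-1$ is admissible and has excess loss $2\beta|S|=0.002v$. By \eqref{DC} and Lemma \ref{dev},
\[
\E\int|h|\,|\pi f_\z-f_q|\le0.002v+a(\gamma+e^{-ck})\le0.003v .
\]
The integrand is at least $1/6$ on $\{f_\z>-1/2\}\setminus S$, so $\E|\{f_\z>-1/2\}|\le0.019v$. Also $\E\zeta\le v/10$. Hence, with probability at least $1/2$,
\begin{equation}\label{event}
|\{f_\z>-1/2\}|\le v/8\qquad\text{and}\qquad\zeta\le v .
\end{equation}
We work on this event from now on.

\emph{(3) On $Q$ the solution has degree $O(kr)$.} By \eqref{tail} with $T=1/v$, the set $\{|p_\z|>T+3\}$ has measure at most $av$. For each $x\in Q_0$, polar coordinates show that some line through $x$ meets this set in length at most $ar$. Apply Lemma \ref{remez} on the segment of this line with center $x$ and half-length $\operatorname{dist}(Q_0,\partial X)$. We obtain
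\[
|p_\z|\le(T+3)e^{akr}\le e^{a'kr}\qquad\text{on }Q_0 .
\]
By V.~Markov's inequality, if a polynomial of degree at most $N$ is bounded by $1$ on $[-1,1]$, its $j$th coefficient is at most $N^j/j!$ in absolute value. Apply this on lines through the center of $Q$. The homogeneous part of $p_\z$ of degree $j$ about that center is then at most $e^{akr}(akr)^j/j!$ on $Q$. The parts of degree above $J$ sum to at most $2^{-J}e^{3akr}$. Truncating at a suitable $J\le akr$ and adding $1/4$, we get $q\in\Pi_J$ with
\[
f_\z+1/8\le q\le f_\z+3/8\qquad\text{on }Q .
\]

\emph{(4) The dust is missed.} Rescale Lemma \ref{doubling} to $Q$, with $A=A(n,1,1/8)$. Together with \eqref{event}, it gives a set of points $u\in Q$ of measure at least $3v/4$ such that $q<0$ within distance $r/(2AJ)$ of $u$. This distance is at least $1/(ak)$, while the cells have diameter at most $\sqrt n/(Lk)$. For large $L$ it follows that $f_\z<0$ throughout at least three quarters of the cells. Thus $\Delta(f_\z)\ge\frac34\cdot10^{-3}v$ on the event \eqref{event}.
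\end{proof}

The second proposition shows that label noise changes the sign of the SVM on a fixed fraction of $X$.

\begin{proposition}\label{variance}
There is a constant $\gamma_0\in(0,1)$ such that $\Delta^*(m,C)\ge c\gamma$ whenever $k$ is large and $1/k\le\gamma\le\gamma_0$.
\end{proposition}

\begin{proof}
For a small constant $\delta$, define $\eta$ by $w\eta=(1+\delta\gamma)(1-\eta)$. The densities of $\mu^\pm$ lie in $[1/3,2]$, and $\delta\gamma/3\le h\le\delta\gamma$. Thus $f_q\equiv1$ and $\rho\in\mathcal P$. It suffices to prove $\E|\{f_\z<0\}|\ge c$. Note that $\E\zeta\le a\gamma$.

\emph{(1) The dual variables are nearly saturated.} By \eqref{kkt},
\[
\frac1m\sum_i\alpha_i|\xi_i|=\cE_\z(f_\z)+\|f_\z\|_K^2/C\ge\cE_\z(\pi f_\z).
\]
Therefore
\[
b:=\frac1m\sum_i(1-\alpha_i)|\xi_i|\le\int\pi f_\z\,d(\mu_\z^+-\mu_\z^-)\le\zeta+\delta\gamma,
\]
and $\E b\le a\gamma$.

\emph{(2) The noise is locally of size $\gamma$.} For $u\in Q_0$ put
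\[
W(u)=\frac1m\sum_i\xi_i\Phi_M(x_i-u).
\]
Each variable $\xi_i\Phi_M(x_i-u)$ has mean in $[0,\delta\gamma]$, variance of order $\beta M^n$, and fourth moment at most $a\beta^3M^{3n}$. The lower bound on the variance uses $w=\beta$ on $Q_0$. Hence $W(u)$ has variance of order $\gamma^2$ and fourth central moment at most $a(\gamma^4+\gamma^6)$. H\"older's inequality gives $\E|W-\E W|\ge c\gamma$. The negative part $W_-=\max\{-W,0\}$ satisfies $\E W_-\ge\frac12\E|W-\E W|-\E W$. So we can fix $\delta$ such that
\begin{equation}\label{noise}
\E W_-(u)\ge c\gamma,\qquad \E W(u)^2\le a\gamma^2\qquad(u\in Q_0).
\end{equation}

\emph{(3) Negative noise forces $f_\z\le-1$ nearby.} Let $g$ approximate $\Phi_M(\cdot-u)$ as in Lemma \ref{degree}(iii). By \eqref{kkt} and \eqref{apriori},
\[
\Big|\frac1m\sum_i\alpha_i\xi_ig(x_i)\Big|=\frac{|\langle f_\z,g\rangle_K|}{C}\le aC^{-1/4}.
\]
Consequently
\[
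\Big|W(u)-\frac1m\sum_i(1-\alpha_i)\xi_i\Phi_M(x_i-u)\Big|\le ae^{-ck}(1+\mu_\z^+(X)).
\]
A negative term in this sum has $y_i=-1$ and $\alpha_i<1$, and so $f_\z(x_i)\le-1$. Let $U$ be the set of $u\in Q_0$ within distance $L/M$ of $\{f_\z\le-1\}$. Then
\[
\E\int_{Q_0\setminus U}W_-\le\E b\int_{|x|>L}\Phi+ae^{-ck}\le aL^{-n}\gamma+ae^{-ck}.
\]
Fix a large constant $L$. By \eqref{noise} we get $\E\int_UW_-\ge c\gamma$. The Cauchy--Schwarz inequality and \eqref{noise} then give $\E|U|\ge c_2$ for a constant $c_2>0$ that does not depend on $\gamma_0$.

\emph{(4) The negative excursions are not thin.} By \eqref{tail}, we can fix $T$ large and $\gamma_0$ small so that $\E|\{|f_\z|>T+2\}|\le c_2/4$. Remove this set from $U$. Also remove the exceptional set, of measure $c_2/4$, that Lemma \ref{doubling} gives for $p_\z$ and the radius $(L+1)/M$. The remaining set $U'$ has $\E|U'|\ge c_2/2$.

For $u\in U'$ we have $|\nabla p_\z|\le ak$ on the ball of radius $(L+1)/M$ around $u$. Moreover $f_\z\le-1$ at a point of $X$ within distance $L/M$ of $u$. So this ball meets $\{f_\z<0\}$ in measure at least $ck^{-n}$. Integrating over $u\in U'$ gives $|\{f_\z<0\}|\ge c|U'|$.
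\end{proof}

It remains to treat very small and very large $C$. For the latter we use the familiar fact that class weights have no effect on a hard-margin solution \citep[see][]{MVI}.

\begin{proposition}\label{ends}
\begin{enumerate}
\item[(i)] For each $C_1$ there is $c(C_1)>0$ such that $\Delta^*(m,C)\ge c(C_1)$ for $C\le C_1$.
\item[(ii)] If $k$ is large and $\gamma>\gamma_0$, then $\Delta^*(m,C)\ge c(1-1/\beta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case $\varepsilon$ is a small constant. Let $Q\subset Q_0$ be a cube of volume $\varepsilon/\beta$. By \eqref{cubes}, $\Per(Q;X)\le B$.

(i) Take $\eta=\one_Q$. With probability at least $1/2$ we have $\mu_\z^+(X)\le2\varepsilon$, and then at least half of the labels are negative. Put $t=\frac1m\sum_{y_i=-1}\alpha_i$. If all these $\alpha_i$ equal $1$, then $t\ge1/2$. Otherwise $f_\z(x_i)\le-1$ for some $i$, and \eqref{kkt} gives $t\ge1/C_1$. For small $\varepsilon$ we obtain $f_\z\le C(2\varepsilon-e^{-n/\sigma^2}t)<0$ on $X$, so $\Delta(f_\z)=\varepsilon$.

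(ii) Here $m\le\beta k^n/\gamma_0^2$. We distinguish two cases.

\emph{Case $\tau\ge1$.} Divide $Q_0$ into $I\asymp\beta k^n$ equal cubes with $I\ge4m$, and let $v=|Q_0|/I$. Let $S$ be the union of $J=\lceil\varepsilon I/\beta\rceil$ of them, chosen uniformly at random, and take $\eta=\one_S$. By \eqref{cubes}, $\Per(S;X)\le a\varepsilon/\tau\le B$. We may also assume $\beta J\le I/4$.

Suppose that $I'$ of the cubes contain no sample point and that $J'$ of those lie in $S$. Then $I'\ge3I/4$ and $\E J'\ge3J/4$. Given $\z$, these $J'$ cubes are a uniformly random subset of the $I'$ empty cubes. So the conditional expected regret of any classifier is at least $v\min\{\beta J',I'-J'\}=v\beta J'$. Its mean is at least $\frac34\varepsilon|Q_0|$.

\emph{Case $\tau<1$.} Now $\beta\le k^a$, and hence $m\le k^a$. Let $\rho^-$ have $\eta=\frac12\one_Q$, and obtain $\rho^+$ from it by reversing all labels. Both belong to $\mathcal P$, and both have $h=(\beta-1)/2$ on $Q$.

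Draw $\z$ from $\rho^-$. With probability at least $3/4$ there are at most $2\varepsilon k^n/\gamma_0^2$ positive points. By a dimension count, they are then zeros of some $q\in\Pi_J$ with $\|q\|_\infty=1$, where $2\le J\le a\varepsilon^{1/n}k$. We choose $q$ as a function of the positive points only.

The inequality of \citet{BG} states that $\|q\|_\infty\le(4n/|E|)^J\sup_E|q|$ for measurable $E\subset X$. Thus $|\{|q|<t\}|\le1/(8m)$ for $t=(32nm)^{-J}$. Given the labels and the positive points, each negative point has density at most $2$. So all negative points satisfy $|q|\ge t$ with conditional probability at least $3/4$. On these two events, the function
\[
g=(1-2q^2/t^2)\,\psi/\min_X\psi
\]
satisfies $y_ig(x_i)\ge1$ for all $i$. By Lemma \ref{degree}(i), $m\|g\|_K^2\le k^{aJ}\le C$ if $\varepsilon$ is small.

With probability at least $1/2$, therefore, the hard-margin solution $f^\circ=\sum_i\lambda_iy_iK_{x_i}$ exists, with $\lambda_i\ge0$ and $\sum_i\lambda_i=\|f^\circ\|_K^2\le C/m$. It satisfies \eqref{kkt} for any weights $|\xi_i|\ge1$. Hence the SVM returns $f^\circ$ on $\z$ and $-f^\circ$ on the reversed sample. The nonzero analytic function $f^\circ$ vanishes only on a null set. So the two regrets sum to at least $|Q|(\beta-1)/2=\varepsilon(1-1/\beta)/2$.
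\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(ii) and (iii).}
Proposition \ref{ends} covers bounded $k$ and proves (iii). Let $k$ be large and $\gamma\le\gamma_0$. If $\gamma\le c_1\bar\tau$, apply Proposition \ref{bias}. Otherwise $\gamma>c_1k^{-2s}\ge1/k$, and Proposition \ref{variance} applies. In both cases
\[
\Delta^*(m,C)\ge c(\bar\tau+\gamma)\ge c\min\{1,\tau+\gamma\}.\tag*{$\blacksquare$}
\]

\subsection{Learning Rates}

\begin{corollary}\label{rates}
\begin{enumerate}
\item[(i)] For every $\beta\ge1$ and all $m\ge m_0(\beta)$,
\[
\inf_{0<C\le m}\Delta^*(m,C)\asymp\beta^{1-2s/n}\Big(\frac{\log\log m}{\log m}\Big)^{2s}.
\]
This order is attained at $C=\sqrt m$.
\item[(ii)] Put $\varepsilon_*=\beta^{n/(n+4s)}m^{-2s/(n+4s)}$. If $\varepsilon_*\le1/(2\log(e\beta))$, then
\[
c(1-1/\beta)\,\varepsilon_*\le\inf_{C>0}\Delta^*(m,C)\le a\,\varepsilon_* .
\]
For fixed costs, the upper bound is attained with $\log C$ of order $m^{1/(n+4s)}\log m$.
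\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $C\le m$ we have $k\le a\log m/\log\log m$, and $k$ has this order at $C=\sqrt m$. Moreover $\gamma=o(\tau)$ uniformly in $C\le m$. Apply Theorem \ref{main}(i) and (ii).

(ii) For every $C$ we have $\tau\gamma^{2\theta}=\beta m^{-\theta}=\varepsilon_*^{1+2\theta}$. Hence $\tau+\gamma\ge\varepsilon_*$, and the lower bound follows from Theorem \ref{main}(ii) and (iii). For the upper bound, choose $k\ge1$ with $\tau=\varepsilon_*$. Then $\gamma=\varepsilon_*$, and Theorem \ref{main}(i) applies.
\end{proof}

\section{Discussions}

The distributions used above depend on $m$ and $C$. We now show that a knowledge region can force a logarithmic rate on one fixed distribution. After that we compare the SVM with another classifier.

\subsection{Knowledge Leaks Out of Its Region}

Let $c^+=c^-$, and let $\cA$ be the half of $X$ on which the first coordinate is at least $1/2$. Let $\rho_X$ be uniform and $\eta\equiv1/3$. The labels are independent of the inputs. For $\hat c\ge4$ the optimal classifier is the expert's own rule, which predicts $+1$ exactly on $\cA$.

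\begin{theorem}
There is $\hat c_0=\hat c_0(n,\sigma)$ with the following property. If $\hat c\ge\hat c_0$, $C_m\to\infty$ and $C_m\le m$, then for all sufficiently large $m$,
\[
\E\,\Delta(f_\z)\asymp\frac{\log\log C_m}{\log C_m}.
\]
The implied constants depend only on $n$ and $\sigma$.
\end{theorem}

\begin{proof}
Here $\beta=\hat c\ge4$, with $h\ge\beta/6$ on $\cA$ and $h=-1/3$ elsewhere. Since $M$ is even, $S'=S=\cA$ up to a null set, and $\#\Gamma=M^{n-1}$. For large $m$, Lemma \ref{major} gives $\cD(C)\le a/k$ and Lemma \ref{dev} gives $\E\zeta\le1/k$. Hence
\[
\E\big[\cE(\pi f_\z)-\cE(f_q)+\omega\big]\le a/k,
\]
with $a$ independent of $\beta$. This proves the upper bound. By \eqref{basic} and \eqref{tail}, it also gives
\[
\E\int_X\Big(\beta\one_{\cA}(1-\pi f_\z)+\one\{|f_\z|>3\}\Big)\le a_1/k .
\]
Choose a segment across $X$ parallel to the first axis, uniformly at random. With probability at least $1/2$ over the sample and the segment, the integral along the segment is at most $2a_1/k$. In that case Lemma \ref{remez} gives $|p_\z|\le a$ on the part $[1/4,3/4]$ of the segment. Bernstein's inequality then gives $|p_\z'|\le a_2k$ on $[3/8,5/8]$.

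Put $t=1/(4a_2k)$. If $p_\z(1/2)\le1/2$, then $1-\pi f_\z\ge1/8$ on $[1/2,1/2+t]$. This forces $\beta t/8\le2a_1/k$, which is false once $\beta>64a_1a_2$. So $p_\z(1/2)>1/2$, and $f_\z>0$ on $[1/2-t,1/2]$. It follows that $\E\,\Delta(f_\z)\ge t/6$.
\end{proof}

Thus the SVM carries the expert's warning into a layer of width about $1/k$ outside $\cA$. Every sequence $C_m$ allowed by Corollary 25 of \citet{CG} loses at least $c\log\log m/\log m$ in utility on this distribution, although the expert's rule alone loses nothing.

\subsection{Comparison to Other Classifiers}

The best-tuned SVM is not minimax optimal over $\mathcal P$. To see this, let $S_j$ be the union of the dyadic cubes of side $2^{-j}$ that $S$ fills at least halfway. Lemma \ref{round} with $\beta=1$ gives $|S\triangle S_j|\le a2^{-2sj}$. So $S_j$ differs from $S_{j-1}$ on at most $a2^{j(n-2s)}$ cubes of side $2^{-j}$. As $\rho$ ranges over $\mathcal P$, there are therefore at most $\exp(aJ2^{J(n-2s)})$ possible sets $S_J$. By Hoeffding's inequality, maximizing the empirical utility over these sets has expected regret at most
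\[
a\beta\Big(2^{-2sJ}+\sqrt{J2^{J(n-2s)}/m}\Big).
\]
For fixed costs and the best $J$, this is $O((\log m/m)^{2s/(n+2s)})$. By Corollary \ref{rates}(ii), for $\beta>1$ the SVM is slower by a power of $m$ for every sequence $C_m$. The minimax optimality that \citet{LR} found for Gaussian least squares thus has no counterpart for this model and class.

\section{Conclusion}

Under the assumptions of \citet{CG}, the rate $(\log m)^{-s}$ improves to $(\log\log m/\log m)^{2s}$ and no further. Dropping the restriction on $C$ improves it to $m^{-2s/(n+4s)}$, and for $\beta>1$ again no further. The expert's cost multiplies these rates by $\beta^{1-2s/n}$ and $\beta^{n/(n+4s)}$, respectively.

Our bounds concern a fixed kernel width and a deterministic $C$; they do not cover a $C$ chosen from the data. We also leave open whether the term $\gamma^2\log\beta$ and the factor $1-1/\beta$ in Theorem \ref{main} are needed. Neither affects the rates for a fixed $\beta>1$.

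\end{document}
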